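\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm,mathrsfs}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\U}{\mathcal U}
\newcommand{\Mon}{\mathcal M}
\newcommand{\bu}{{\bm u}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\bsig}{{\bm \sigma}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{A Sharp Criterion for Exact Smoothing in Optimal Control with $L^\infty$ and Integral Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many control problems weigh an integral reward against the peak reached by a function of the state. Dhiman, Kavitha and Hemachandra replace such a problem by standard ones, with a Lipschitz constant of order $1/\delta$, whose solutions become optimal as $\delta\to0$. We show that these solutions can lose a fixed multiple of $\delta$.

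Using a squared slack and a controlled clock, we construct another family of unconstrained problems, whose Lipschitz constant is of the same order when the data are Lipschitz. For a continuously differentiable peak function the loss is $O(\delta)$, and it is $o(\delta)$ whenever an optimal control exists. Under the Filippov--Cesari convexity condition, the new problems are \emph{exact} for all small $\delta$ if and only if the square root of the gap to the peak has bounded variation along some optimal trajectory. Moreover, no Lipschitz ODE scheme of comparable stiffness that never underestimates the peak gives a better value on any problem.

Finally, we verify the criterion for several classes of problems, which include the queueing and epidemic models of those authors.
\end{abstract}

\section{Introduction}
In a classical optimal control problem one steers a system $\dot x=f(t,x,u)$ so as to maximize a running reward plus a terminal reward. Dynamic programming and Pontryagin's principle are built for this form. In queues, inventories and epidemics, the largest value attained by some quantity also has a price, since it fixes the capacity that must be provided. This leads to the objective
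\begin{equation}
J(\bu)=\int_0^{t_1}L_r(t,x(t),u(t))\,dt+\Psi(x(t_1))-\max_{0\le t\le t_1}L_{mx}(t,x(t)),
\label{eq:J}
\end{equation}
which is not of the classical form.

Dhiman, Kavitha and Hemachandra \cite{DKH} track the running maximum by an ODE in which an indicator is smoothed over a layer of width $\delta$. They obtain an unconstrained problem with a Lipschitz constant of order $1/\delta$. Following them we call such problems \emph{smooth}, although their data, like ours, contain a positive part. Their main result \cite[Theorem 4]{DKH} says that the solutions of the smooth problems are asymptotically optimal for \eqref{eq:J}, and their estimates bound the loss by $\delta$.

For a pure peak cost, Molina, Rapaport and Ram\'irez \cite{MRR} had earlier given exact reformulations. Each of these has a state constraint, a mixed constraint or a discontinuous right-hand side. Their Lipschitz unconstrained problems are shown to converge in the limit. Other exact descriptions use a differential game \cite{BR} or, for maximum costs, a Hamilton--Jacobi--Bellman (HJB) equation with an oblique boundary condition \cite{BPZ}.

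We ask whether a smooth unconstrained problem can be exact at a \emph{fixed} $\delta>0$. Our first contribution is a new family of smooth problems, with two more scalar controls and one more state than those of \cite{DKH}. The loss is $O(\delta)$, and it is $o(\delta)$ as soon as an optimal control exists. The loss is zero for all small $\delta$ if, with $g(t)=L_{mx}(t,x^*(t))$ along some optimal trajectory,
\begin{equation}
t\mapsto\sqrt{\max g-g(t)}\quad\mbox{has bounded variation.}
\label{eq:crit}
\end{equation}
Under the usual convexity condition, \eqref{eq:crit} is also necessary for the two values to agree (Theorem~\ref{thm:main}). By contrast, the solutions of \cite{DKH} lose a multiple of $\delta$ in a scalar example where \eqref{eq:crit} holds (Lemma~\ref{lem:example}).

Our second contribution is a converse. Consider any Lipschitz ODE, with any number of auxiliary states and controls, that reads $\dot g$ and never underestimates $\max g$. The scheme of \cite{DKH} is an example. We prove that every bound such an ODE produces, on every path, is also produced by our scheme at a comparable stiffness, and that the ODE can be exact only if \eqref{eq:crit} holds (Theorem~\ref{thm:monitor}). The same theorem shows that the order $\delta$ cannot be improved \emph{uniformly} over paths in this class. Thus the gain over \cite{DKH} is for each fixed problem, and not in the worst case.

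\subsection*{Connection to state constraints}
A bound on the peak is a state constraint, and the two devices we use are classical. The squared slack is due to Valentine \cite{Val}. It was applied to state constraints by Jacobson and Lele \cite{JL}; see Tr\'elat and Mortari \cite{TM} for a recent treatment. The controlled clock comes from impulsive control \cite{Ris}. Here the slack is a state with bounded speed, the derivative of the slack relation is penalized from one side, and the clock slows down when the slack needs time to move. Exact penalties for state constraints are studied in \cite{Dol}. Those results use an $L^\infty$ penalty, or an integral penalty under further conditions such as integrability of the multipliers. We need neither a constraint qualification nor a condition on multipliers.

The regularity of square roots is a classical subject that starts from Glaeser's inequality; see \cite{GG} and its references. Square-root variations also govern smooth reparametrization of functions \cite{LP}. The estimate we need (Lemma~\ref{lem:cover}) is of this kind, and we prove it in full.

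\subsection*{Queueing and epidemic control}
Theorem~\ref{thm:classes} gives conditions on the data that imply \eqref{eq:crit}. They cover both applications described in \cite{DKH}. In these two models, one smooth problem therefore yields an exactly optimal policy.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:exist} collects the assumptions and known existence results. The main results are in Section~\ref{sec:smooth}, the applications are in Section~\ref{sec:appl}, and Section~\ref{sec:concl} concludes.

\section*{Notation}
Controls and state trajectories, viewed as functions of time, are written in bold. Controls are Borel functions. We write $r^+=\max\{r,0\}$, $|I|$ for Lebesgue measure, and $\Var_I$ for total variation on $I$; the subscript is dropped for the whole domain. A dot denotes $d/dt$. A prime denotes the derivative in any other scalar variable.

\section{Model description}
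\label{sec:model}
Let $T=[0,t_1]$ with $0<t_1<\infty$, fix $x_0\in\mathbb R^n$, and let $\U$ be the set of controls $\bu:T\to U$. The trajectory $\bx_\bu$ solves
\begin{equation}
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0.
\label{eq:ode}
\end{equation}
Put $g_\bu(t):=L_{mx}(t,x_\bu(t))$ and $g_0:=L_{mx}(0,x_0)$, and let $B(\bu)$ be the sum of the first two terms of \eqref{eq:J}. The problem is
\begin{equation}
v:=\sup_{\bu\in\U}J(\bu),\qquad J(\bu)=B(\bu)-\max g_\bu .
\label{eq:P}
\end{equation}
The \emph{loss} of $\bu$ is $v-J(\bu)$. For $L_{mx}$ of class $C^1$ we have $\dot g_\bu(t)=\Delta_{mx}(t,x_\bu(t),u(t))$ a.e., where
\[
\Delta_{mx}(t,x,u):=\partial_tL_{mx}(t,x)+\partial_xL_{mx}(t,x)f(t,x,u).
\]
The scheme of \cite{DKH} replaces $\max g_\bu$ by $y(t_1)$, where
\begin{equation}
\dot y=(\dot g_\bu)^+\,\psi\big((g_\bu-y)/\delta\big),\qquad y(0)=g_0 .
\label{eq:DKH}
\end{equation}
Here $\psi$ is Lipschitz and nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[0,\infty)$.

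\subsection{Two applications}
Both models are taken from \cite{DKH}.

\subsubsection{Queueing problem}
A fluid queue has a Lipschitz arrival rate $\alpha(t)$ and the service rate $\mu=(\alpha(t)+x)u$, with $u\in[0,\bar u]$. For given weights $\rho,\eta,\beta$ and an ideal service rate $\mu_{id}$,
\begin{equation}
f=\alpha(t)-\mu,\quad L_r=-\rho x-(\mu-\mu_{id})^2,\quad \Psi=-\eta x,\quad L_{mx}=\beta x.
\label{eq:queue}
\end{equation}

\subsubsection{Epidemic problem}
Here $x\in[0,1]$ is the infected fraction, and the information effort $u$ lies in a compact interval. With positive constants $\bar\beta,u_a,\alpha,\gamma,\rho$,
\begin{equation}
f=x\big((\bar\beta+(u_a-u)x)(1-x)-\alpha\big),\quad L_r=-x-\gamma u,\quad\Psi=0,\quad L_{mx}=\rho x.
\label{eq:sis}
\end{equation}

\section{Existence results}
\label{sec:exist}
The first three assumptions below are in force throughout, and they follow from those of \cite{DKH}. The last is used only where stated.
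\begin{enumerate}[label=\textbf{A.\arabic*},ref=\textbf{A.\arabic*}]
\setcounter{enumi}{-1}
\item\label{a0} \textit{$U$ is a nonempty compact subset of a Euclidean space.}
\item\label{a1} \textit{$f$ is continuous, $K_f$-Lipschitz in $x$, and $|f(t,x,u)|\le K_f(1+|x|)$.}
\item\label{a2} \textit{$L_r$ and $\Psi$ are continuous, and $L_{mx}$ is of class $C^1$.}
\item\label{a3} \textit{The sets $Q(t,x):=\{(f(t,x,u),r):u\in U,\ r\le L_r(t,x,u)\}$ are convex.}
\end{enumerate}
A \emph{relaxed control} $\bsig$ is a measurable map from $T$ to the probability measures on $U$. Its trajectory and reward are defined by averaging $f$ and $L_r$. We use two classical facts.

\begin{lem}[{\bf Relaxation and closure}]
\label{lem:classical}
\textit{(i) \cite[Chapters IV and VI]{Warga} For each relaxed control there is a sequence in $\U$ whose trajectories converge uniformly to its trajectory, and whose integral rewards converge to its integral reward.}

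\textit{(ii) \cite[Chapters 8--9]{Cesari} Consider any system with fixed horizon and initial state, a compact control set, continuous dynamics and running reward, uniformly bounded trajectories, and convex sets $Q$. Every sequence of control--trajectory pairs has a subsequence whose trajectories converge uniformly to the trajectory of a pair with integral reward at least the upper limit of theirs.}
\end{lem}

By (i), relaxation does not change $v$. By (ii), problem \eqref{eq:P} has an optimal control under \ref{a3}. Convexity of $f(t,x,U)$ alone, which is assumed in \cite{DKH}, does not give existence. For instance, with $f=u\in[-1,1]$, $x_0=0$, $L_r=u^2-|x|$ and $\Psi=L_{mx}=0$, the value $t_1$ is not attained.

For $t>t_1$ we give $f$, $L_r$ and $\Delta_{mx}$ their values at $t_1$. By Gr\"onwall's inequality, all trajectories on $[0,2t_1]$ lie in the ball $X=\{|x|\le(1+|x_0|)e^{2K_ft_1}\}$. Let $M_f,M_r,M>0$ bound $|f|,|L_r|,|\Delta_{mx}|$ on $T\times X\times U$. Let $\omega$ be the modulus of continuity of $\Psi$ on $X$, and put
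\[
V:=Mt_1,\qquad \Pi(r):=(1+M_r+M)r+\omega(M_fr).
\]
A \emph{path} is an $M$-Lipschitz function $g:T\to\mathbb R$ with $g(0)=g_0$. Every $g_\bu$ is a path, and every path has $\Var g\le V$.

\section{Exact approximation by smooth control problems}
\label{sec:smooth}

\subsection{The smooth control problems}
We run the system in an auxiliary time $\tau\in[0,2t_1]$. An \emph{extended control} $\bnu=(\tilde u,a,b)$ takes values in $U\times D$, where $D:=\{(a,b):b\ge0,\ |a|+b\le1\}$. It drives a clock $\theta$, the state $\tilde x$, a slack $\xi$ and a peak estimate $y$:
\begin{equation}
\theta'=b,\qquad \tilde x'=bf(\theta,\tilde x,\tilde u),\qquad \xi'=a,\qquad
y'=\Big(b\Delta_{mx}(\theta,\tilde x,\tilde u)+\frac{2a\xi}{\delta}\Big)^+ .
\label{eq:ext}
\end{equation}
The initial value of $(\theta,\tilde x,\xi,y)$ is $(0,x_0,0,g_0)$. Solving the equations in order shows that the solution is unique. The smooth problem is $v^\delta:=\sup_\bnu W^\delta(\bnu)$, where
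\begin{equation}
W^\delta(\bnu):=\int_0^{2t_1}bL_r(\theta,\tilde x,\tilde u)\,d\tau+\Psi(\tilde x(2t_1))-y(2t_1)-\Pi\big(|\theta(2t_1)-t_1|\big).
\label{eq:W}
\end{equation}
It has a fixed horizon, a fixed initial state and a compact control set, and no state or endpoint constraint. If $f,L_r,\Delta_{mx},\Psi$ are locally Lipschitz in $(t,x)$, uniformly in $u$, then its data are Lipschitz in the state on the reachable set, with constant $O(1+1/\delta)$.

To recover a control for \eqref{eq:P}, put $\tau_*(t):=\min\{\tau:\theta(\tau)=t\}$. Define $\hat u(t):=\tilde u(\tau_*(t))$ for $t\le\theta(2t_1)$, and let $\hat u$ be a fixed point of $U$ afterwards. The \emph{induced control} $\bu_\bnu$ is the restriction of $\hat u$ to $T$. Since $\tau_*$ is the quantile function of the measure $b\,d\tau$, every bounded Borel function $h$ satisfies
\begin{equation}
\int_0^\tau b(s)h(s)\,ds=\int_0^{\theta(\tau)}h(\tau_*(t))\,dt .
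\label{eq:cov}
\end{equation}

The variable $y$ adds up the increases of $g+\xi^2/\delta$. It stays at a level $z$ as long as $\xi$ follows $\sqrt{\delta(z-g)}$, and the extra $t_1$ units of time allow $\xi$ to travel a distance $t_1$. This suggests the next definition.

\begin{Def}[{\bf Levels}]
\textit{For a path $g$ and $z\ge\max g$, let
\[
N(g,z):=\sqrt{z-g_0}+\Var\sqrt{z-g},\qquad N(g):=N(g,\max g).
\]
We call $z\ge\max g$ a $\delta$-level for $g$ if $\delta N(g,z)^2\le t_1^2$, or if $z\ge g_0+\int_T(\dot g)^+dt$.}
\end{Def}

Thus \eqref{eq:crit} says that $N(g)<\infty$. The next lemma links the two problems (proof in the Appendix).

\begin{lem}
\label{lem:link}
\textit{Fix $\delta>0$.}

\textit{(i) Every extended control satisfies $W^\delta(\bnu)\le J(\bu_\bnu)-|\theta(2t_1)-t_1|$. If $\theta(2t_1)=t_1$, then $W^\delta(\bnu)=B(\bu_\bnu)-y(2t_1)$.}

\textit{(ii) If $z$ is a $\delta$-level for $g_\bu$, there is an extended control with $\theta(2t_1)=t_1$, $\bu_\bnu=\bu$ a.e., and $y(2t_1)\le z$. Hence $v^\delta\ge B(\bu)-z$.}

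\textit{(iii) Under \ref{a3}, the smooth problem has an optimal solution.}
\end{lem}

\subsection{General Lipschitz schemes}
We next describe a class of schemes that contains both \eqref{eq:DKH} and \eqref{eq:ext}.

\begin{Def}[{\bf Monitors}]
\textit{A monitor $\Mon$ consists of a horizon $\Lambda$, a Borel set $C$ of auxiliary controls, a Borel clock rate $b:C\to[0,1]$, a set of initial states in some $\mathbb R^m$, and a system with output
\[
w'=F(w,p,c),\qquad z=\int_0^\Lambda G(w,p,c)\,d\tau+\Phi(w(\Lambda)),\qquad (p,c)\in[-M,M]\times C .
\]
Here $F,G$ are Borel and Lipschitz in $w$ with constants $K_F,K_G$. Further, $|F|\le K_0$, $G(0,\cdot,\cdot)$ is bounded, and $\Phi$ is Lipschitz.}

\textit{A run is an initial state together with Borel inputs $(p,c)$ whose clock $\theta(\tau)=\int_0^\tau b(c)$ ends at $\theta(\Lambda)=t_1$. It traces the path $g$ given by $g(\theta(\tau))=g_0+\int_0^\tau b(c)p$. The monitor is sound if $z\ge\max g$ for every run.}
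\end{Def}

Dependence on $\tau$, $\theta$ or $g$ is allowed, since these can be made components of $w$. Let $R$ be a Lipschitz constant of the map $w(\tau)\mapsto\int_\tau^\Lambda G+\Phi(w(\Lambda))$, valid for all $\tau$ and all inputs. Such an $R$ exists by Gr\"onwall's inequality. The \emph{stiffness} of the monitor is
\[
\Gamma:=K_0(RK_F+K_G)\Lambda^2 .
\]
Its value $v^\Mon$ is the supremum of $B(\bu)-z$ over all $\bu\in\U$ and all runs that trace $g_\bu$.

Our scheme gives the monitor $w=\xi$, $w(0)=0$, $c=(a,b)$, $F=a$, $G=(bp+2aw/\delta)^+$, $\Phi=g_0$. It is sound because $z\ge g(\theta(\tau))+w(\tau)^2/\delta$ for every $\tau$. Its stiffness is $8t_1^2/\delta$.

Scheme \eqref{eq:DKH} is the monitor $w=g-y$, $w(0)=0$, $b\equiv1$, $G=p^+\psi(w/\delta)$, $F=p-G$, $\Phi=g_0$. It is sound because $F\le0$ for $w\ge0$, so that $g\le y$. Its flow is nondecreasing and $1$-Lipschitz, and $\int_\tau^\Lambda G=\int_\tau^\Lambda p+w(\tau)-w(\Lambda)$. So we may take $R=1$ and $K_0=M$, and its stiffness is $2V^2\operatorname{Lip}(\psi)/\delta$. Thus $\delta$ plays the same role in both schemes.

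We need the following estimate (proof in the Appendix).

\begin{lem}
\label{lem:cover}
\textit{Let $d:[0,\Lambda]\to[0,\infty)$ be Lipschitz, and put $\ex[s,t]:=(\Var_{[s,t]}d-d(s)-d(t))^+$. Suppose that $\sum_k\sqrt{\ex I_k}\le E$ for every finite family of closed intervals $I_k$ with disjoint interiors. Then
\[
\Var\sqrt d\le4\sqrt{d(0)}+4\sqrt{d(\Lambda)}+8E .
\]
If also $d(0)+d(\Lambda)\le V$, then $\sqrt{d(0)}+\Var\sqrt d\le13\sqrt{V+E^2/2}$.}
\end{lem}

The last hypothesis will come from the following observation about paths:
\begin{equation}
z\le g_0+\int_T(\dot g)^+dt\quad\Longrightarrow\quad (z-g_0)+(z-g(t_1))\le\Var g\le V .
\label{eq:ends}
\end{equation}
It applies in particular to $z=\max g$.

\begin{thm}[{\bf Limits of sound monitors}]
\label{thm:monitor}
\textit{Let $\Mon$ be a sound monitor with stiffness $\Gamma$.}

\textit{(i) If a run traces $g$ and has output $z$, then $z$ is a $\delta$-level for $g$ whenever
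\begin{equation}
\delta\le\frac{t_1^2}{169\,(V+\Gamma)} .
\label{eq:dom}
\end{equation}
If $z=\max g$, then $N(g)\le13\sqrt{V+\Gamma}$.}

\textit{(ii) There is a $C^\infty$ path $g$ such that every run tracing it has $z-\max g\ge V^2/(40(V+\Gamma))$.}

\textit{(iii) There is a path $g$ with $N(g)<\infty$, independent of $\Mon$, such that if $b\equiv1$, every run tracing it has $z-\max g\ge V^2/(32(V+\Gamma))$.}
\end{thm}

\textbf{Proof:} Over a short interval, a Lipschitz system is insensitive to the order of its inputs up to second order. The peak depends on that order. We make this precise by showing that, for every run, $d:=z-g\circ\theta\ge0$ satisfies
\begin{equation}
\Var_I d\le d(s)+d(t)+2\Gamma\,|I|^2/\Lambda^2\qquad\mbox{for all }I=[s,t]\subset[0,\Lambda].
\label{eq:window}
\end{equation}
Let $P=\{\tau\in I:p(\tau)>0\}$. The quantile functions of Lebesgue measure on $P$ and on $I\setminus P$ give a measure-preserving Borel map of $I$ that sends $[s,s+|P|]$ to $P$, up to null sets. Compose the inputs with this map on $I$, and leave them unchanged elsewhere. The integral of $b(c)$ is preserved, so we get another run with the same initial state. Call its state $\hat w$ and its output $\hat z$. At $\tau=s+|P|$ the new path has the value
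\[
g(\theta(s))+\int_Ib(c)p^+d\tau=z+\tfrac12\big(\Var_Id-d(s)-d(t)\big).
\]
By soundness, this is at most $\hat z$.

On $I$, both $w(\tau)$ and $\hat w(\tau)$ lie within $K_0(\tau-s)$ of $w(s)$. With the state frozen at $w(s)$, the integrals of $F$ over $I$ agree for the two runs, and so do those of $G$. Therefore $|\hat w(t)-w(t)|\le K_FK_0|I|^2$, and the actual integrals of $G$ over $I$ differ by at most $K_GK_0|I|^2$. Hence $\hat z-z\le\Gamma|I|^2/\Lambda^2$, which proves \eqref{eq:window}.

\textbf{Part (i):} If $z>g_0+\int_T(\dot g)^+$, then $z$ is a $\delta$-level by definition. Otherwise \eqref{eq:ends} and \eqref{eq:window} allow us to apply Lemma~\ref{lem:cover} with $E=\sqrt{2\Gamma}$. The clock is continuous, nondecreasing and onto $T$, so $\Var\sqrt d=\Var\sqrt{z-g}$. Thus $N(g,z)\le13\sqrt{V+\Gamma}$, and both claims follow.

\textbf{Part (ii):} Let $k=\lfloor2\pi\Gamma/V\rfloor+1$ and $g(t)=g_0-\frac{V}{2\pi k}\big(1-\cos(2\pi kt/t_1)\big)$. Any run traces one of the $k$ periods in auxiliary time at most $\Lambda/k$. On that interval \eqref{eq:window} gives
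\[
z-\max g\ \ge\ \frac V{\pi k}-\frac\Gamma{k^2}\ \ge\ \frac V{2\pi k}\ \ge\ \frac{V^2}{40(V+\Gamma)} .
\]

\textbf{Part (iii):} Let $g(t)=g_0-M\operatorname{dist}(t,\{2^{-j}t_1:j\ge0\})$. Then $N(g)=\sum_{j\ge1}2\sqrt{V2^{-j-1}}$ is finite. If $b\equiv1$, then $\Lambda=t_1$. Take the least $k\ge1$ with $2^k\ge4\Gamma/V$, so that $2^k\le8(V+\Gamma)/V$. On $[2^{-k}t_1,2^{1-k}t_1]$, \eqref{eq:window} gives $z-\max g\ge V2^{-k-1}-\Gamma4^{-k}\ge V2^{-k-2}$, and the bound follows. \eop

Part (iii) shows that a sound monitor needs a variable clock in order to be exact on the paths with $N(g)<\infty$.

\subsection{Convergence and exactness}
We can now prove the main result.

\begin{thm}[{\bf Approximation and exactness}]
\label{thm:main}
\textit{Assume \ref{a0}--\ref{a2}. If $\bnu$ is $\epsilon$-optimal for the smooth problem, with $\epsilon\ge0$, then the loss of $\bu_\bnu$ is at most $\epsilon+v-v^\delta$. Moreover:}
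\begin{enumerate}[(i)]
\item \textit{$0\le v-v^\delta\le4M^2\delta$ for every $\delta>0$.}
\item \textit{If \eqref{eq:P} has an optimal control, in particular under \ref{a3}, then $v-v^\delta=o(\delta)$ as $\delta\to0$.}
\item \textit{If some optimal control $\bu^*$ satisfies $\delta N(g_{\bu^*})^2\le t_1^2$, then $v^\delta=v$. In this case the smooth problem has optimal solutions, and each of them induces an optimal control for \eqref{eq:P}.}
\item \textit{Conversely, if \ref{a3} holds and $v^\delta=v$ for some $\delta>0$, then some optimal control $\bu^*$ has $N(g_{\bu^*})<\infty$.}
\item \textit{Every sound monitor $\Mon$ with stiffness $\Gamma$ has $v^\Mon\le v^\delta\le v$ whenever \eqref{eq:dom} holds. With equality in \eqref{eq:dom}, our scheme has stiffness $1352(V+\Gamma)$.}
\end{enumerate}
\end{thm}

\textbf{Proof:} The bound on the loss and the inequality $v^\delta\le v$ follow from Lemma~\ref{lem:link}(i). By Lemma~\ref{lem:link}(ii),
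\begin{equation}
v^\delta\ge J(\bu)-h\quad\mbox{whenever }\max g_\bu+h\mbox{ is a $\delta$-level for }g_\bu .
\label{eq:key}
\end{equation}
For a path $g$, put $d=\max g-g$. For $h>0$ we have
\begin{equation}
N(g,\max g+h)\le\sqrt{V+h}+\int_T\frac{|\dot d|}{2\sqrt{d+h}}\,dt\le\sqrt h+\frac V{\sqrt h}.
\label{eq:Nh}
\end{equation}

\textbf{Part (i):} Take $h=4M^2\delta$. If $h\le V$, the right side of \eqref{eq:Nh} is at most $2V/\sqrt h=t_1/\sqrt\delta$. If $h>V$, then $\max g+h\ge g_0+\int_T(\dot g)^+$. In both cases \eqref{eq:key} applies to every $\bu$.

\textbf{Part (ii):} Let $g$ be the path of an optimal control. Fix $\kappa>0$ and take $h=\kappa\delta$. Then
\[
\sqrt\delta\,N(g,\max g+h)\le\sqrt{\delta(V+h)}+\frac1{2\sqrt\kappa}\int_T|\dot d|\sqrt{\frac h{d+h}}\,dt .
\]
Since $\dot d=0$ a.e.\ on $\{d=0\}$, the integrand tends to zero a.e.\ as $\delta\to0$. It is bounded by $M$, so the right side tends to zero. By \eqref{eq:key}, $v-v^\delta\le\kappa\delta$ for all small $\delta$. As $\kappa$ is arbitrary, (ii) follows.

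\textbf{Part (iii):} Here $\max g_{\bu^*}$ is itself a $\delta$-level. Lemma~\ref{lem:link}(ii) gives an extended control with $W^\delta\ge v$, and this control is therefore optimal. Any optimal $\bnu$ satisfies $J(\bu_\bnu)\ge W^\delta(\bnu)=v$.

\textbf{Part (iv):} By Lemma~\ref{lem:link}(iii) there is an optimal $\bnu$. Lemma~\ref{lem:link}(i) gives $v\le J(\bu_\bnu)-|\theta(2t_1)-t_1|$. Hence $\bu_\bnu$ is optimal, $\theta(2t_1)=t_1$ and $y(2t_1)=\max g_{\bu_\bnu}$. The inputs $p=\Delta_{mx}(\theta,\tilde x,\tilde u)$ and $c=(a,b)$ thus form a run of our monitor that traces $g_{\bu_\bnu}$ and outputs its maximum. By Theorem~\ref{thm:monitor}(i), $N(g_{\bu_\bnu})<\infty$.

\textbf{Part (v):} Combine Theorem~\ref{thm:monitor}(i) with Lemma~\ref{lem:link}(ii). \eop

The existence hypothesis in (ii) can be met by the usual convexification. Replace $U$ by the compact set of tuples $(\lambda_i,u_i)_{i=0}^{n+1}$ with $u_i\in U$, $\lambda_i\ge0$ and $\sum\lambda_i=1$. Replace $f$ and $L_r$ by the corresponding averages.

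\begin{cor}
\textit{Assume \ref{a0}--\ref{a2}. The smooth problems built from the convexified data have optimal solutions. These induce relaxed controls with loss $o(\delta)$, and the objective value of each is a limit of objective values of controls in $\U$.}
\end{cor}

\textbf{Proof:} The convexified data satisfy \ref{a0}--\ref{a2}, and they satisfy \ref{a3} by Carath\'eodory's theorem. Their value is $v$ by Lemma~\ref{lem:classical}(i). Now apply Lemma~\ref{lem:link}(iii), Theorem~\ref{thm:main}(ii), and Lemma~\ref{lem:classical}(i) again. \eop

Neither (ii) nor (iii) holds for the scheme of \cite{DKH}.

\begin{lem}
\label{lem:example}
\textit{For each $\psi$ there is a scalar problem, satisfying \ref{a0}--\ref{a3} and the assumptions of \cite{DKH}, and a constant $c_0>0$ with the following property. For all $\delta\in(0,1]$, every optimal control of the scheme \eqref{eq:DKH} has loss at least $c_0\delta$, while $v^\delta=v$.}
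\end{lem}

\textbf{Proof:} Let $Y$ be the $C^1$ solution of $Y'(r)=\psi(r-Y(r))$ that vanishes for $r\le-1$. Choose $\gamma\in(0,1)$ with $\gamma\ne Y'(0)$, and then $\kappa\in(0,1)$ with $Y'\ne\gamma$ on $[-\kappa,\kappa]$. Take $t_1=2$, $x_0=0$, $U=[0,2]$, $L_r=0$, $\Psi=\gamma x$ and $L_{mx}=x$. Let $f=2(t-1)$ for $t\le1$ and $f=2(t-1)u$ for $t\ge1$.

Every trajectory falls to $-1$ and then rises to some $q=x(2)\in[-1,1]$, and all these $q$ occur. Hence $J=\gamma q-q^+$ and $v=0$. The control $u\equiv1$ is optimal with $N=2$, so $v^\delta=v$ for $\delta\le1$.

The solution of \eqref{eq:DKH} is $0$ on $[0,1]$ and $\delta Y(x(t)/\delta)$ on $[1,2]$. That scheme therefore maximizes $\gamma q-\delta Y(q/\delta)$ over $[-1,1]$. This function has no critical point with $|q|\le\kappa\delta$. So its maximizers have loss at least $\kappa\min\{\gamma,1-\gamma\}\delta$. \eop

\subsection{Verifiable conditions}
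The next result gives practical ways to check \eqref{eq:crit} (proof in the Appendix). Case (c) follows the familiar route from the costate to the regularity of the control (compare \cite{Hager}). Case (d) is related to the known monotonicity of optimal paths in scalar autonomous problems \cite{Hartl}.

\begin{thm}[{\bf Classes with exact smoothing}]
\label{thm:classes}
\textit{Assume \ref{a0}--\ref{a3}. In each case below some optimal control has $N(g_{\bu^*})<\infty$. Hence the conclusions of Theorem~\ref{thm:main}(iii) hold for all small $\delta$.}
\begin{enumerate}[(a)]
\item \textit{Some optimal path $g$ has $k$ monotone pieces. Then $N(g)^2\le2(k+1)V$.}
\item \textit{Some optimal path has $\dot g=h$ a.e.\ with $\Var h<\infty$. Then $N(g)^2\le169(V+\frac12t_1\Var h)$. This holds, in particular, if $\Delta_{mx}$ is independent of $u$ and locally Lipschitz.}
\item \textit{The derivatives $\partial_xf,\partial_xL_r,\partial_x\Psi$ exist and are continuous. There is a locally Lipschitz function $\bar\Delta$ on $T\times\mathbb R^n\times\mathbb R^n$ such that $\Delta_{mx}(t,x,u)=\bar\Delta(t,x,\lambda)$ whenever $u$ maximizes $\lambda f(t,x,\cdot)+L_r(t,x,\cdot)$ over $U$.}
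\item \textit{$n=1$, the functions $f,L_r,L_{mx}$ do not depend on $t$, and $L_{mx}$ is monotone.}
\end{enumerate}
\end{thm}

In (b) and (c), the peak may be reached infinitely often.

\subsection{The HJB equation}
Suppose that $f,L_r,\Delta_{mx},\Psi$ are locally Lipschitz in $(t,x)$, uniformly in $u$. Treat $y'$ as a running cost, and compose the data of the smooth problem with the projection of $(\theta,x,\xi)$ onto $[0,2t_1]\times X\times[-2t_1,2t_1]$. This leaves $v^\delta$ unchanged and makes the data bounded and Lipschitz. For such data and a compact control set, the value function $\mathcal V$ is the unique bounded, uniformly continuous viscosity solution of the HJB equation \cite[Section 10.3]{Evans}. With the projection understood, the equation is
\[
\partial_\tau\mathcal V+\max_{u\in U,\,(a,b)\in D}\Big\{b\big(\partial_\theta\mathcal V+\partial_x\mathcal Vf+L_r\big)+a\,\partial_\xi\mathcal V-\big(b\Delta_{mx}+2a\xi/\delta\big)^+\Big\}=0,
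\]
with $\mathcal V(2t_1,\theta,x,\xi)=\Psi(x)-\Pi(|\theta-t_1|)$. Under the hypothesis of Theorem~\ref{thm:main}(iii), we get $v=\mathcal V(0,0,x_0,0)-g_0$. No spatial boundary condition and no limit in $\delta$ are involved.

\section{Queueing and epidemic control: exact solutions}
\label{sec:appl}
\begin{cor}
\textit{For each of the models \eqref{eq:queue} and \eqref{eq:sis} there is $\delta_0>0$ such that, for $\delta\le\delta_0$, we have $v^\delta=v$ and every optimal solution of the smooth problem induces an optimal control.}
\end{cor}

\textbf{Proof:} In \eqref{eq:queue}, $\mu$ ranges over the interval with endpoints $0$ and $(\alpha(t)+x)\bar u$. The drift is affine in $\mu$ and the reward is strictly concave in $\mu$, so \ref{a0}--\ref{a3} hold. The function $\lambda f+L_r$ is maximized exactly when $\mu$ is the projection of $\mu_{id}-\lambda/2$ onto this interval. Hence Theorem~\ref{thm:classes}(c) applies with the Lipschitz function
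\[
\bar\Delta(t,x,\lambda)=\beta\Big(\alpha(t)-\operatorname{median}\big\{0,\ (\alpha(t)+x)\bar u,\ \mu_{id}-\lambda/2\big\}\Big).
\]
In \eqref{eq:sis}, the interval $[0,1]$ is invariant. Replacing $x$ in $f$ by its projection onto $[0,1]$ therefore changes no trajectory, and it gives \ref{a1}. Both $f$ and $L_r$ are affine in $u$, so \ref{a3} holds and Theorem~\ref{thm:classes}(d) applies. \eop

\section{Conclusions}
\label{sec:concl}
A squared slack and a controlled clock improve the loss in \cite{DKH} from order $\delta$ to $o(\delta)$ for every problem that has an optimal control. Under the convexity condition, the smooth problems become exact precisely when \eqref{eq:crit} holds along some optimal trajectory. No sound monitor attains the exact peak on a path that violates \eqref{eq:crit}, and none gives a better value at a comparable stiffness.

\section*{Limitations and future work}
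Criterion \eqref{eq:crit} can fail, for example in an uncontrolled problem with the $C^1$ path $g(t)=-t^3\sin^2(t^{-3/2})$. The converse results do not cover schemes that may underestimate the peak, such as the approximation in \cite{MRR}. Finally, our statements concern global optimizers. We have not studied how local solvers behave on \eqref{eq:ext}--\eqref{eq:W}.

\appendix

\subsection*{Proof of Lemma \ref{lem:link}}
\textbf{Part (i):} Put $\theta_1=\theta(2t_1)$ and $r=|\theta_1-t_1|$. Let $\hat x$ be the trajectory of $\hat u$ on $[0,2t_1]$, and let $g=g_{\bu_\bnu}$. By \eqref{eq:cov},
\[
\tilde x(\tau)=x_0+\int_0^{\theta(\tau)}f\big(t,\tilde x(\tau_*(t)),\hat u(t)\big)\,dt .
\]
Taking $\tau=\tau_*(t)$ shows that $\tilde x\circ\tau_*=\hat x$ on $[0,\theta_1]$, and hence $\tilde x=\hat x\circ\theta$. Again by \eqref{eq:cov}, the first two terms of \eqref{eq:W} add up to
\[
\int_0^{\theta_1}L_r(t,\hat x,\hat u)\,dt+\Psi(\hat x(\theta_1))\le B(\bu_\bnu)+M_rr+\omega(M_fr),
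\]
with equality if $r=0$. Whenever $\theta(\tau)\le t_1$, we also have
\[
y(2t_1)\ge y(\tau)\ge g_0+\int_0^\tau\Big(b\Delta_{mx}+\frac{2\xi\xi'}\delta\Big)ds=g(\theta(\tau))+\frac{\xi(\tau)^2}\delta .
\]
Since $g$ is $M$-Lipschitz, $y(2t_1)\ge\max g-Mr$. The claims follow from the definition of $\Pi$.

\textbf{Part (ii):} Write $g=g_\bu$. If $z\ge g_0+\int_T(\dot g)^+$, use $(\tilde u,a,b)=(u,0,1)$ on $[0,t_1]$ and $a=b=0$ afterwards. Otherwise $\delta N(g,z)^2\le t_1^2$.

We first check that $\sqrt d$ is absolutely continuous, where $d=z-g$. For $h>0$ the map $r\mapsto\sqrt{r^2+h}$ is $1$-Lipschitz, so
\[
\int_T\frac{|\dot d|}{2\sqrt{d+h}}\,dt=\Var\sqrt{d+h}\le\Var\sqrt d<\infty .
\]
Recall that $\dot d=0$ a.e.\ on $\{d=0\}$. By monotone convergence, $|\dot d|/\sqrt d$ is integrable on $\{d>0\}$. By dominated convergence, the derivatives of $\sqrt{d+h}$ then converge in $L^1$ as $h\to0$. So $\sqrt d$ is absolutely continuous.

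Let $\zeta=\sqrt{\delta d}$ and $s(t)=\zeta(0)+\int_0^t(1+|\dot\zeta|)$, with a finite Borel version of $\dot\zeta$. The function $s$ is absolutely continuous and strictly increasing, and $s(t_1)=t_1+\sqrt\delta N(g,z)\le2t_1$. We define $\bnu$ in three stages, with $\tilde u$ arbitrary where $b=0$.

On $[0,\zeta(0))$ take $(a,b)=(1,0)$. This brings $\xi$ to $\zeta(0)$ and $y$ to $g_0+\zeta(0)^2/\delta=z$. Next, at $\tau=s(t)$ take
\[
\tilde u=u(t),\qquad b=\frac1{1+|\dot\zeta(t)|},\qquad a=\frac{\dot\zeta(t)}{1+|\dot\zeta(t)|}.
\]
The substitution $\tau=s(t)$ gives $\theta(s(t))=t$, $\xi(s(t))=\zeta(t)$ and $\tilde x(s(t))=x_\bu(t)$. In this stage $y$ increases by $\int_T(\dot g+2\zeta\dot\zeta/\delta)^+dt$, which is zero because $g+\zeta^2/\delta\equiv z$. Finally take $a=b=0$ after $s(t_1)$. This control has the required properties, and $W^\delta(\bnu)\ge B(\bu)-z$ by part (i).

\textbf{Part (iii):} Take $(\theta,\tilde x,\xi)$ as the state and $bL_r-(b\Delta_{mx}+2a\xi/\delta)^+$ as the running reward. By Lemma~\ref{lem:classical}(ii), it suffices to check convexity. Fix a state, two controls $(u_i,a_i,b_i)$ and convex weights $\lambda_i$. Put $(a,b)=\sum\lambda_i(a_i,b_i)\in D$. If $b>0$, then \ref{a3} with the weights $\lambda_ib_i/b$ gives $u\in U$ such that
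\[
bf(u)=\sum\lambda_ib_if(u_i),\qquad bL_r(u)\ge\sum\lambda_ib_iL_r(u_i).
\]
If $b=0$, any $u$ does this. As $\Delta_{mx}$ is affine in $f$, also $b\Delta_{mx}(u)=\sum\lambda_ib_i\Delta_{mx}(u_i)$. The positive part is convex. Hence $(u,a,b)$ produces the averaged velocity and at least the averaged reward. \eop

\subsection*{Proof of Lemma \ref{lem:cover}}
Adding a positive constant to $d$ does not increase $\ex$, and total variation is lower semicontinuous under pointwise limits. So we may assume $\min d>0$.

Put $\ell(t)=\Var_{[0,t]}d$. Call $[s,t]$ \emph{long} if $\ell(t)-\ell(s)\ge2(d(s)+d(t))$. A long interval has $\ex[s,t]\ge d(t)$. Since $\ell$ is Lipschitz, the lengths of long intervals are bounded away from zero.

Let $r_0=0$. Given $r_k$, let $r_{k+1}$ be the least $t$ such that $[r_k,t]$ contains a long interval. If there is such a $t$, the least one exists by compactness, and the long interval ends at $r_{k+1}$. The process stops at some $r_m$, and we put $r_{m+1}=\Lambda$. The long intervals found have disjoint interiors, so
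\begin{equation}
\sum_{k=1}^m\sqrt{d(r_k)}\le E .
\label{eq:stops}
\end{equation}

Fix $I=[r_k,r_{k+1}]$ with $0\le k\le m$. By construction and continuity, $|\ell(t)-\ell(s)|\le2(d(s)+d(t))$ for all $s,t\in I$. Let $s$ minimize $d$ on $I$. Then $|\ell(t)-\ell(s)|\le4d(t)$ on $I$, and
\begin{align*}
\Var_I\sqrt d=\int_I\frac{\mathrm d\ell}{2\sqrt d}\le\int_I\frac{\mathrm d\ell}{\sqrt{|\ell-\ell(s)|}}
&=2\sqrt{\ell(s)-\ell(r_k)}+2\sqrt{\ell(r_{k+1})-\ell(s)}\\
&\le4\sqrt{d(r_k)}+4\sqrt{d(r_{k+1})}.
\end{align*}
Summing over $k$ and using \eqref{eq:stops} gives the first claim. The second follows from the Cauchy--Schwarz inequality, since $5^2+4^2+2\cdot8^2=13^2$. \eop

\subsection*{Proof of Theorem \ref{thm:classes}}
An optimal pair $(\bu^*,\bx^*)$ exists by \ref{a3}. In (a) and (b), take the pair given by the hypothesis. Write $g=g_{\bu^*}$ and $d=\max g-g$.

\textbf{Part (a):} Let $h_1,\dots,h_k$ be the variations of $g$ on the pieces. Then $N(g)\le\sqrt{d(0)}+\sum\sqrt{h_i}$, and $d(0)+\sum h_i\le2V$. Apply the Cauchy--Schwarz inequality.

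\textbf{Part (b):} If $h\ge0$ throughout an interval $I$, or $h\le0$ throughout $I$, then $d$ is monotone there and $\ex I=0$. Otherwise $|h|\le\Var_Ih$ on $I$, so $\ex I\le|I|\Var_Ih$. By the Cauchy--Schwarz inequality and \eqref{eq:ends}, Lemma~\ref{lem:cover} applies with $E^2=t_1\Var h$. If $\Delta_{mx}$ is independent of $u$ and locally Lipschitz, then $h(t)=\Delta_{mx}(t,x^*(t))$ is Lipschitz.

\textbf{Part (c):} We derive the form of the maximum principle that we need, by the standard separation argument. All $x$-derivatives are evaluated along the optimal pair. For a relaxed control $\bsig$, put $f_\bsig(t)=f(t,x^*(t),\sigma(t))-f(t,x^*(t),u^*(t))$, and define $L_\bsig$ from $L_r$ in the same way. Let $\dot Z=\partial_xf\,Z$ with $Z(0)$ the identity, and set
\[
e_\bsig(t)=Z(t)\int_0^tZ^{-1}f_\bsig\,ds,\qquad q_\bsig=\partial_xL_{mx}\,e_\bsig,\qquad
j_\bsig=\int_T(\partial_xL_r\,e_\bsig+L_\bsig)\,dt+\partial_x\Psi\,e_\bsig(t_1).
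\]
Mix $\bu^*$ and $\bsig$ with weights $1-\epsilon$ and $\epsilon$. The trajectory of the mixture is $x^*+\epsilon e_\bsig+o(\epsilon)$, uniformly on $T$. Its objective value is therefore at least $v+\epsilon(j_\bsig-\max q_\bsig)+o(\epsilon)$. This value cannot exceed $v$, so $j_\bsig\le\max q_\bsig$.

The functions $q_\bsig-j_\bsig$ form a convex subset of $C(T)$, and we have shown that it misses the open cone of strictly negative functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mathsf m$ on $T$ with $j_\bsig\le\int q_\bsig\,d\mathsf m$ for all $\bsig$. By Fubini's theorem this reads $\int_T(\lambda f_\bsig+L_\bsig)\,ds\le0$, where
\[
\lambda(s)=\Big(\partial_x\Psi\,Z(t_1)+\int_s^{t_1}\partial_xL_r\,Z\,dt-\int_{(s,t_1]}\partial_xL_{mx}\,Z\,d\mathsf m\Big)Z(s)^{-1}.
\]
Now let $\bsig$ equal a point of a countable dense subset of $U$ on an arbitrary Borel set, and $\bu^*$ elsewhere. It follows that $u^*(t)$ maximizes $\lambda(t)f(t,x^*(t),\cdot)+L_r(t,x^*(t),\cdot)$ for a.e.\ $t$. Hence $\dot g(t)=\bar\Delta(t,x^*(t),\lambda(t))$ a.e. The function $\lambda$ has bounded variation and $x^*$ is Lipschitz, so part (b) applies.

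\textbf{Part (d):} Call $[s,t]$ a \emph{loop} if $s<t$ and $x^*(s)=x^*(t)$. If there is no loop, then $x^*$ is monotone and part (a) applies. Otherwise, let $S$ be the compact set of pairs $(x,u)$ with $x\in x^*(T)$, $u\in U$ and $f(x,u)=0$.

Consider the distribution of $(x^*,u^*)$ at a uniformly chosen time in a loop. For every continuous $\varphi$ we have $\int_s^t\varphi(x^*)\dot x^*=0$. So the conditional mean of $f$ given $x$ is zero almost surely. The conditional mean of $(f,L_r)$ lies in the closed convex set $Q(x)$. Thus $S$ is nonempty, and the average of $L_r$ over any loop is at most $\max_SL_r$. Let $(x_\circ,u_\circ)$ attain this maximum, and choose $t_\circ$ with $x^*(t_\circ)=x_\circ$.

On each of the intervals $[s,t]=[0,t_\circ]$ and $[s,t]=[t_\circ,t_1]$, define
\[
\chi(r)=\min\big\{x^*(t),\ \max\nolimits_{[s,r]}x^*\big\}\qquad\mbox{if }x^*(s)\le x^*(t),
\]
and exchange $\min$ and $\max$ otherwise. The function $\chi$ is Lipschitz, is monotone on both intervals, and equals $x^*$ at $0,t_\circ,t_1$. It is locally constant on the open set $O=\{\chi\ne x^*\}$. So the closures of the components of $O$ are loops. Also $\dot\chi=bf(\chi,u^*)$ a.e., where $b$ is the indicator of $T\setminus O$.

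By \eqref{eq:cov}, deleting $O$ from the time axis gives a trajectory of duration $t_1-|O|$ with integral reward $\int_{T\setminus O}L_r(x^*,u^*)\,dt$. It moves monotonically from $x_0$ to $x_\circ$, and then monotonically to $x^*(t_1)$. Between these two pieces, insert a rest of duration $|O|$ at $x_\circ$ with the control $u_\circ$. The resulting trajectory has the same endpoints as $x^*$, no larger range, and no smaller integral reward. It is therefore optimal, and part (a) applies with $k=2$. \eop

\end{document}
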